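\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Two-Sided Bounds for Rate-Compatible Sphere-Packing with Any Number of Transmissions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Divsalar and Wesel gave Chernoff bounds on the joint error probability of $m$ incremental transmissions in the rate-compatible sphere-packing (RCSP) analysis of the AWGN channel. This paper gives upper and lower bounds whose ratio is controlled. For arbitrary step sizes and decoding radii, an explicit upper bound is within a factor $40^m$ of the true probability. For fixed $m$ and total blocklength $N$, the optimized Chernoff bound can be too large by a factor of order $N^{(m-1)/2}$.

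For sphere-packing radii the dependence on $m$ disappears. If the final rate is $R$ nats and the first block has at least five symbols, the joint error probability lies between $R/(1+R)$ and $1$ times the error probability of the last attempt, at every SNR. When $R$ is bounded away from zero, we determine this ratio with relative error $O(1/N)$, uniformly in $m$, the step sizes and the SNR. For equal increments the formula is a finite recursion in chi-square tails.
\end{abstract}

\section{Introduction}

\subsection{Previous Work}
RCSP analysis \cite{ChenICC} estimates the latency of incremental redundancy from the probability that several nested decoding attempts all fail. Williamson et al. \cite{Williamson} integrate this probability numerically for at most six transmissions. Chen, Divsalar and Wesel \cite[Thm.~4, Cor.~5]{CDW} bound it for $m$ transmissions by the Chernoff method, and treat two transmissions with the sharper chi-square estimates of \cite{Inglot}. They report that the Chernoff bounds become trivial above capacity and that the lower bounds become trivial for small steps. They also observe numerically that the error probability of the last attempt is a good upper bound.

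Later work relies heavily on this marginal probability, both for RCSP \cite{ChenLong} and for information-density decoding. In the latter setting Yang et al. \cite{Yang} and Sun et al. \cite{Sun} replace each joint probability by a marginal one and then approximate the marginal accurately. We are not aware of a previous bound on the loss in this replacement that holds for every RCSP schedule.

Several ideas used here come from probability theory. Polynomial corrections to Chernoff bounds go back to Bahadur and Rao \cite{BR}, and to Savage \cite{Savage} for Gaussian orthants. The role of the concave majorant in boundary problems is well known \cite{HMS}. For integer-valued walks above a smooth, strictly concave floor, Ott and Velenik \cite{OV} find a correction $e^{-\Theta(N^{1/3})}$. Replacing a curved boundary by its tangent is the basic idea of nonlinear renewal theory, which gives first-passage limit theorems for walks observed at every step \cite{Woodroofe,Lalley,Borovkov}.

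\subsection{Main Contribution}
Theorem~\ref{thm:general} covers the full setting of \cite[Thm.~4]{CDW}, with arbitrary radii and step sizes. It requires no numerical optimization, and its two bounds differ by a factor of at most $40^m$ at every blocklength.

Theorems~\ref{thm:ballot} and \ref{thm:exact} concern sphere-packing radii and are uniform in $m$. The first proves the observation of \cite{CDW}: the marginal bound is tight up to a factor that can be bounded in terms of the final rate alone. It includes one-symbol steps and rates above capacity. The second identifies the factor with relative error $O(1/N)$ at rates bounded away from zero. The form of that factor is the one suggested by renewal theory. The contribution is a finite-length error bound valid for all schedules and all SNRs at once.

\section{Problem Statement}
A transmitter conveys one of $M$ messages in at most $m$ blocks of lengths $I_1,\dots,I_m\ge1$. One noiseless feedback bit follows each block, and the procedure restarts after $m$ failures. Put $N_i=I_1+\dots+I_i$ and $N=N_m$.

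Let the noise samples $z_j$ be i.i.d.\ $\mathcal N(0,1)$, and let $S_n=z_1^2+\dots+z_n^2$ with $S_0=0$. Write $f_n$ and $\bar F_n$ for the density and tail of $\chi_n^2$. With decoding radius $r_i$, the error event of attempt $i$ and the joint error probabilities are
\begin{equation}
\zeta_i=\{S_{N_i}>r_i^2\},\qquad P_j=\Pr(\zeta_1\cap\dots\cap\zeta_j).
\end{equation}
With $P_0=1$, the expected latency is
\begin{equation}\label{eq:latency}
\E L=\frac{\sum_{i=1}^m I_iP_{i-1}}{1-P_m}.
\end{equation}
All results concern this model. They do not assert that codes with the given radii exist.

The upper bound of \cite[Thm.~4]{CDW} can be written as\footnote{Evaluating the expectation gives the recursion of \cite{CDW}, with $h_{i-1}$ read as $h_i$ in the last factor of its $g_i$.}
\begin{equation}\label{eq:B}
B=\inf_{s_2,\dots,s_m\ge0}\E\Big[\mathbf 1_{\zeta_1}\exp\sum_{i=2}^m s_i(S_{N_i}-r_i^2)\Big].
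\end{equation}
Throughout, $\varphi(c)=(c-1-\ln c)/2$ and $1/0=\infty$.

\section{Main Results}
The radii in this section are arbitrary. All proofs are in the Appendix.

\subsection{Bounds on the Joint Error Event: Corner Transmissions}
We first construct the least concave function $\ell$ that has $\ell(0)=0$, slopes at least $1$, and $\ell(N_i)\ge r_i^2$ for all $i$. Start from $t_0=0$. Given $t_{k-1}<N$, compute
\[
c=\max_{i:\,N_i>t_{k-1}}\frac{r_i^2-\ell(t_{k-1})}{N_i-t_{k-1}}.
\]
If $c>1$, let $c_k=c$ and let $t_k$ be the largest maximizing $N_i$. Otherwise let $c_k=1$ and $t_k=N$. Continue $\ell$ with slope $c_k$ on $[t_{k-1},t_k]$, and put $n_k=t_k-t_{k-1}$.

The construction ends at $t_K=N$ with $K\le m$ segments and $c_1>\dots>c_K\ge1$. Whenever $c_k>1$, the value $\ell(t_k)$ is the squared decoding radius at time $t_k$.

Let $\omega_1=1$, $\omega_2=2$ and $\omega_n=\sqrt{4\pi(n-2)}$ for $n\ge3$. With $c_{K+1}=1$, put
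\[
\sigma_k=c_k\omega_{n_k},\qquad \lambda_k=\frac1{2c_{k+1}}-\frac1{2c_k}.
\]
Starting from $a_0=1$ and $h_0=\infty$, define
\begin{equation}\label{eq:rec}
\begin{aligned}
h_k&=\min(h_{k-1},\,a_{k-1}/\sigma_k),\\
a_k&=\min(a_{k-1},\,h_k/\lambda_k),
\end{aligned}
\end{equation}
and finally
\begin{equation}
U=a_Ke^{-J},\qquad J=\sum_{k=1}^K n_k\varphi(c_k).
\end{equation}
Here $J$ is the Chernoff exponent and $a_K\le1$ is the prefactor. The following lemma treats the constraints at the corners of $\ell$.

\begin{lemma}\label{lem:corner}
The event $\mathcal A=\{S_{t_k}>\ell(t_k),\ 1\le k\le K\}$ satisfies
\[
40^{-K}U\le\Pr(\mathcal A)\le U.
\]
\end{lemma}

\subsection{Bounds on the Joint Error Event: All Transmissions}
To measure how far the other radii lie below $\ell$, let $\gamma_k$ be the largest $\gamma\in[0,1]$ such that
\[
r_i^2\le\ell(N_i)-\gamma c_k\min(N_i-t_{k-1},\,t_k-N_i)
\]
whenever $t_{k-1}<N_i<t_k$.

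\begin{theorem}\label{thm:general}
For every $m$ and all step sizes and radii,
\begin{equation}\label{eq:main1}
40^{-m}U\le P_m\le U.
\end{equation}
Moreover,
\begin{equation}\label{eq:main2}
P_m\ge40^{-K}U\prod_{k=1}^K\max\Big(\frac1{n_k},\frac{\gamma_k^3}{6}\Big).
\end{equation}
\end{theorem}

The loss in \eqref{eq:main2} does not involve $m$. It stays bounded for any number of transmissions if $K$ is bounded and the $\gamma_k$ are bounded away from zero. In \eqref{eq:main1} the base $40$ is not optimized, but it cannot be lowered below $2$. Indeed, if $r_i^2=N_i$ and $N_1$ and all ratios $N_{i+1}/N_i$ tend to infinity, then $U=1$ while $P_m\to2^{-m}$ by the central limit theorem.

The bound $B$ keeps one exact chi-square tail, so it can be smaller than $U$, for example when $m=1$. One may always use $\min(B,U)$. For $m\ge2$, however, $B$ has no guarantee like \eqref{eq:main1}.

\begin{corollary}\label{cor:gain}
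Fix $m$ and $c_1>\dots>c_m>1$. Let $I_i=n$ and $r_i^2=n(c_1+\dots+c_i)$. As $n\to\infty$,
\[
U/P_m\to1,\qquad B/P_m=\Omega\big(n^{(m-1)/2}\big).
\]
\end{corollary}

\section{Application to RCSP}
We now take sphere-packing radii and denote the final rate in nats by $R$:
\begin{equation}\label{eq:radii}
r_i^2=A\,N_iM^{-2/N_i},\qquad R=\frac{\ln M}{N}.
\end{equation}
Here $A>0$ and $M\ge2$ are arbitrary real numbers. Perfect packing at SNR $\eta$ is the case $A=1+\eta$. The pessimistic packing of \cite{CDW} uses a different constant $A$. Since $r_i^2/N_i$ increases, we have $K=1$, and more precise results are possible.

\subsection{Comparison with the Marginal Error Probability}
\begin{theorem}\label{thm:ballot}
Assume \eqref{eq:radii} and let
\[
\alpha=\frac{3(I_1-\frac12)^2}{2I_1(I_1+1)},\quad
V(t)=\alpha R\Big(1+\frac{2N}{3}\ln\frac{t}{r_m^2}\Big).
\]
For every $m$ and all step sizes,
\begin{align}
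\Pr(\zeta_m)\ge P_m&\ge\int_{r_m^2}^\infty\frac{V(t)}{1+V(t)}f_N(t)\,dt\label{eq:integral}\\
&\ge\frac{\alpha R}{1+\alpha R}\Pr(\zeta_m).\label{eq:ballot}
\end{align}
We have $\alpha\ge3/16$ always, and $\alpha>1$ if $I_1\ge5$.
\end{theorem}

For example, suppose $I_1\ge16$ and the final rate is at least $1/3$ bit. Then the marginal bound exceeds $P_m$ by a factor of less than $4.3$, even if decoding is attempted after every further symbol.

\subsection{Asymptotically Exact Error Probability and Latency}
Let $\beta=1+2R$ and define
\begin{gather*}
\theta=\frac{r_m^2f_N(r_m^2)}{N\bar F_N(r_m^2)},\qquad \Psi=\E e^{-\theta W},\\
W=\max_{1\le i\le m}\big(S_{N-N_i}-\beta(N-N_i)\big)\ge0 .
\end{gather*}

\begin{theorem}\label{thm:exact}
Assume \eqref{eq:radii} and let $\epsilon=\min(R,1/2)$. For every $m$ and all step sizes, $\Psi\ge2R/(1+2R)$ and
\begin{equation}\label{eq:exact}
\left|\frac{P_m}{\Psi\Pr(\zeta_m)}-1\right|\le\frac{500}{\epsilon^6N}.
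\end{equation}
If $I_2=\dots=I_m=I$, then $\Psi=\psi_{m-1}$, where $\psi_0=1$ and
\begin{gather}
\psi_j=\frac1j\sum_{k=1}^j b_{kI}\,\psi_{j-k},\label{eq:spitzer}\\
b_d=1-\bar F_d(\beta d)+\frac{e^{\theta\beta d}\,\bar F_d\big((1+2\theta)\beta d\big)}{(1+2\theta)^{d/2}}.\nonumber
\end{gather}
\end{theorem}

The same formula applies below, at and above capacity. For equal increments it takes $O(m)$ chi-square tails and $O(m^2)$ arithmetic operations. For unequal increments we have no comparable recursion for $\Psi$. The constant in \eqref{eq:exact} is too large to certify accuracy at short blocklengths, where Theorem~\ref{thm:ballot} is the useful bound.

\begin{corollary}\label{cor:latency}
Assume \eqref{eq:radii}.

(a) Let $r_m^2\ge N$, which for perfect packing means that $R$ is at most the capacity. Let $\hat L$ be \eqref{eq:latency} with each $P_j$, $j\ge1$, replaced by the approximation of Theorem~\ref{thm:exact} for the first $j$ transmissions. Then
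\[
|\E L/\hat L-1|\le1500/(\epsilon^6I_1).
\]

(b) Fix $R$ and $I_1$, use one-symbol increments, and let $N,A\to\infty$. Then $\limsup P_m/\Pr(\zeta_m)\le4.2R$. Thus the dependence on $R$ in \eqref{eq:ballot} is optimal up to an absolute constant.
\end{corollary}

\section{Conclusions}
For arbitrary radii, a concave majorant and a two-term recursion determine the joint error probability within a factor that depends only on $m$. For sphere-packing radii at rates bounded away from zero, the marginal probability is accurate within a constant factor for any $m$, and the correction $\Psi$ reduces the relative error to $O(1/N)$. The best constants, and the best dependence on the rate in \eqref{eq:exact}, remain open.

\section*{Appendix}
We first collect some facts about chi-square variables. Stirling's formula gives, for some $\vartheta_n\in(0,1)$,
\begin{equation}\label{eq:stirling}
xf_n(x)=\sqrt{\frac n{4\pi}}\exp\Big(-n\varphi(x/n)-\frac{\vartheta_n}{6n}\Big).
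\end{equation}
Put $\xi_n=\ln(S_{n+1}/S_n)$. By the standard beta--gamma decomposition, $\xi_1,\dots,\xi_{n-1},S_n$ are independent and $e^{-\xi_n}$ is $\mathrm{Beta}(n/2,1/2)$. Hence $\xi_n$ has density proportional to
\begin{equation}\label{eq:xi}
e^{-nt/2}(1-e^{-t})^{-1/2},\qquad t>0.
\end{equation}

\begin{lemma}\label{lem:density}
(a) $f_n\le1/\omega_n$ for $n\ge2$.
(b) $f_n(x)\ge0.13/\omega_n$ for $n\ge1$ and $|x-n|\le\omega_n/4$.
(c) The sum of $\chi_1^2$ and an independent exponential variable has density at most $1$ on $[1,\infty)$.
\end{lemma}

\begin{IEEEproof}
(a) We have $f_2\le1/2$. For $n\ge3$ the maximum is $f_n(n-2)=f_{n-2}(n-2)$, and \eqref{eq:stirling} applies.

(b) Write $x=n(1+t)$. Then $|t|\le1/3$ and $nt^2\le\pi/4$, so $n\varphi(1+t)\le3nt^2/8\le3\pi/32$. By \eqref{eq:stirling},
\[
f_n(x)\ge\frac{3e^{-3\pi/32-1/6}}{4\sqrt{4\pi n}}\ge\frac{0.13}{\sqrt n}\ge\frac{0.13}{\omega_n}.
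\]

(c) Split $\int_0^x\lambda e^{-\lambda(x-y)}f_1(y)\,dy$ at $y=1/2$. On the first part, $\lambda e^{-\lambda(x-y)}\le2/e$ and $\int_0^{1/2}f_1\le1/\sqrt\pi$. On the second, $f_1\le1/\sqrt\pi$. The total is at most $(1+2/e)/\sqrt\pi<1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:corner}]
Let $g_k$ be the density of $c_k(\chi^2_{n_k}-n_k)$ and let $u_k=(1-1/c_k)/2$. Then
\[
f_{n_k}(c_kn_k+y)=e^{-n_k\varphi(c_k)-u_ky}g_k(y).
\]
In the variables $x_k=S_{t_k}-\ell(t_k)$, with $x_0=0$, we have $\sum_k u_k(x_k-x_{k-1})=\sum_k\lambda_kx_k$. Therefore
\begin{equation}\label{eq:tilt}
\Pr(\mathcal A)=e^{-J}\!\int_{(0,\infty)^K}\prod_{k=1}^Ke^{-\lambda_kx_k}g_k(x_k-x_{k-1})\,dx.
\end{equation}
The integral equals $\int\mu_K$, where $\nu_1=g_1$, $\nu_k=\mu_{k-1}*g_k$ for $k\ge2$, and
\[
\mu_k(x)=e^{-\lambda_kx}\nu_k(x)\mathbf 1\{x>0\}.
\]
Put $w_0=0$, $w_k=a_k/h_k$ and $v_k=\max(w_{k-1},\sigma_k)$. Recursion \eqref{eq:rec} becomes
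\begin{equation}\label{eq:width}
h_k=a_{k-1}/v_k,\qquad w_k=\min(v_k,1/\lambda_k).
\end{equation}

\emph{Upper bound.} We show by induction that $\nu_k\le h_k$ on $(0,\infty)$ and $\int\mu_k\le a_k$. At each step the first claim gives the second, since $\int\mu_k\le\min(a_{k-1},h_k/\lambda_k)$. For $k=1$ the first claim follows from Lemma~\ref{lem:density}(a), or from $f_1\le1$ on $[1,\infty)$ when $n_1=1$.

Let $k\ge2$. Since $\nu_k\le\sup\mu_{k-1}\le h_{k-1}$, it remains to prove $\nu_k\le a_{k-1}/\sigma_k$ when $\sigma_k>w_{k-1}$. For $n_k\ge2$ this follows from $g_k\le1/\sigma_k$. For $n_k=1$ we have
\[
w_{k-1}<\sigma_k=c_k<c_{k-1}\le v_{k-1},
\]
so $w_{k-1}=1/\lambda_{k-1}$ and $\mu_{k-1}(x)\le a_{k-1}\lambda_{k-1}e^{-\lambda_{k-1}x}$. Lemma~\ref{lem:density}(c), scaled by $c_k$, now gives $\nu_k\le a_{k-1}/c_k$ on $(0,\infty)$.

\emph{Lower bound.} Let $p=0.13e^{-1/4}/4>1/40$. We show that
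\[
\mu_k\ge4p^kh_k\quad\text{on }(0,w_k/4].
\]
On this interval $e^{-\lambda_kx}\ge e^{-1/4}$. Also $g_k\ge0.13/\sigma_k$ on $[-\sigma_k/4,\sigma_k/4]$ by Lemma~\ref{lem:density}(b). These two facts settle $k=1$.

Let $k\ge2$ and $0<x\le w_k/4\le v_k/4$. If $w_{k-1}\le\sigma_k$, the interval $[x-w_{k-1}/4,x]$ lies inside $[-\sigma_k/4,\sigma_k/4]$. Otherwise it contains $0$ and is longer than $\sigma_k/4$. In both cases the two intervals overlap in length at least $\min(w_{k-1},\sigma_k)/4$. Hence
\[
\nu_k(x)\ge4p^{k-1}h_{k-1}\frac{0.13\,w_{k-1}}{4v_k}=0.13\,p^{k-1}h_k,
\]
which completes the induction. Integrating gives $\int\mu_K\ge p^Ka_K$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:general}]
If $c_K>1$, the joint error event is contained in $\mathcal A$, so $P_m\le U$. If $c_K=1$, deleting the last segment leaves $U$ unchanged, and we apply Lemma~\ref{lem:corner} to the remaining corners. If none remain, $U=1$.

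For the lower bound in \eqref{eq:main1}, split $\ell$ at every $N_i$ into $m$ segments. The proof of the lower bound in Lemma~\ref{lem:corner} permits equal adjacent slopes, and the resulting event implies every $\zeta_i$. The exponent $J$ is unchanged and $\lambda=0$ at each new joint. Running \eqref{eq:rec} through the pieces of segment $k$ therefore amounts to one step with $\sigma_k$ replaced by the largest $\sigma$ of a piece. That value is at most $\sigma_k$ because $\omega_n$ increases. The recursion is nondecreasing in $(h_{k-1},a_{k-1})$ and nonincreasing in $\sigma_k$, so the final prefactor is at least $a_K$. Thus $P_m\ge40^{-m}U$.

For \eqref{eq:main2}, consider segment $k$, put $n=n_k$, and define
\[
D_j=\frac{S_{t_{k-1}+j}-S_{t_{k-1}}}{S_{t_k}-S_{t_{k-1}}},\qquad1\le j\le n.
\]
This vector has the law of $(S_j/S_n)_{j\le n}$. The vectors of different segments are independent of each other and of $\mathcal A$. On $\mathcal A$,
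\begin{align*}
S_{t_{k-1}+j}&=(1-D_j)S_{t_{k-1}}+D_jS_{t_k}\\
&>\ell(t_{k-1})+c_knD_j.
\end{align*}
With $\gamma=\gamma_k$, it therefore suffices to prove that
\[
\mathcal E=\{nD_j\ge j-\gamma\min(j,n-j)\text{ for all }j\}
\]
has probability at least $\max(1/n,\gamma^3/6)$.

Rotate the increments cyclically so that they start just after a minimizer of $nD_j-j$. The rotated path has $nD_j\ge j$ for all $j$. Exchangeability gives $\Pr(\mathcal E)\ge1/n$.

Next, $\mathcal E=\mathcal E_1\cap\mathcal E_2$, where
\begin{align*}
\mathcal E_1&=\{nD_j\ge(1-\gamma)j\text{ for all }j\},\\
\mathcal E_2&=\{n(1-D_j)\le(1+\gamma)(n-j)\text{ for all }j\}.
\end{align*}
The sequence $Z_j=nD_j/j$, read from $j=n$ down to $1$, is a martingale with $Z_n=1$ and $\E Z_1^2=3n/(n+2)$. Stopping it when it first falls below $1-\gamma$ gives
\[
1\le1-\gamma+\E[Z_1;\mathcal E_1]\le1-\gamma+\sqrt{3\Pr(\mathcal E_1)}.
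\]
So $\Pr(\mathcal E_1)\ge\gamma^2/3$. Reversing the increments and applying Doob's maximal inequality gives
\[
\Pr(\mathcal E_2)=\Pr(\max_jZ_j\le1+\gamma)\ge\gamma/2.
\]
In the representation $D_j=\exp(-\xi_j-\dots-\xi_{n-1})$, both events are decreasing in the $\xi$'s. Decreasing events of independent variables are nonnegatively correlated (Harris's inequality, see \cite{EPW}). Hence $\Pr(\mathcal E)\ge\gamma^3/6$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:gain}]
Here $K=m$ and $P_m=\Pr(\mathcal A)$. For large $n$, \eqref{eq:width} gives $a_m=\prod_k(\lambda_k\sigma_k)^{-1}$. The functions $\sigma_kg_k$ are at most $1$ and tend to $1$ pointwise by \eqref{eq:stirling}. Dominated convergence in \eqref{eq:tilt} yields $P_m\sim U=\Theta(n^{-m/2}e^{-J})$.

On $\zeta_1$ we have $S_{N_i}-r_i^2\ge\sum_{j=2}^i(S_{N_j}-S_{N_{j-1}}-nc_j)$. Also $\E e^{s(\chi_n^2-nc)}\ge e^{-n\varphi(c)}$ for every $s$. By \eqref{eq:B} and independence,
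\[
B\ge\Pr(\zeta_1)\prod_{j=2}^me^{-n\varphi(c_j)}=\Theta(n^{-1/2}e^{-J}),
\]
where the last step uses the case $m=1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ballot}]
Define
\[
\delta_n=\ln\frac{n+1}n+\frac{2\ln M}{n(n+1)},\quad
Y=\max_{i\le m}\sum_{n=N_i}^{N-1}(\xi_n-\delta_n).
\]
By \eqref{eq:radii}, the joint error event is $\{S_N>r_m^2e^Y\}$. Since $Y$ is independent of $S_N$,
\begin{equation}\label{eq:rep}
P_m=\E\,\bar F_N(r_m^2e^Y).
\end{equation}
Allowing every time from $I_1$ to $N$ in the maximum gives $Y\le Y_N$, where $Y_{I_1}=0$ and $Y_{n+1}=(Y_n+\xi_n-\delta_n)^+$. This is Lindley's recursion \cite{Lindley}. Put $\Lambda=\frac23\alpha\ln M$. Both \eqref{eq:integral} and \eqref{eq:ballot} follow once we show that, for $n\ge I_1$ and $y\ge0$,
\begin{equation}\label{eq:claim}
\Pr(Y_n>y)\le\frac1{1+\Lambda\big(y+\frac3{2n}\big)}.
\end{equation}
We adapt the Dubins--Savage inequality \cite{DS}, using the overshoot to gain the term $3/(2n)$.

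\emph{Moments.} The digamma formulas for the logarithm of a beta variable give
\begin{align}
\E\xi_n&=\int_0^\infty\frac{e^{-(n-1/2)t}}{\cosh(t/2)}\,dt\le\frac1{n-\frac12},\nonumber\\
\Var\xi_n&=\int_0^\infty\frac{2te^{-(n-1/2)t}}{\cosh(t/2)}\,dt\le\frac2{(n-\frac12)^2}.\label{eq:var}
\end{align}
Consequently
\begin{equation}\label{eq:mean}
\E\xi_n\le\ln\frac{n+1}n+\frac3{2n(n+1)}.
\end{equation}
For $n\ge3$ this follows from $\ln(1+1/n)\ge1/(n+\frac12)$ and $2n(n+1)\le3(n^2-\frac14)$. For $n=1,2$ it follows from $\E\xi_1=2\ln2$ and $\E\xi_2=2-2\ln2$.

\emph{Overshoot.} Let $x\ge1/n$. By \eqref{eq:xi}, given $\xi_n>x$, the density of $n(\xi_n-x)$ at $u$ is proportional to $e^{-u/2}(1-e^{-t})^{-1/2}$, where $t=x+u/n$. Given $\chi_1^2>1$, the density of $\chi_1^2-1$ is proportional to $e^{-u/2}(1+u)^{-1/2}$. The squared ratio of the two is proportional to
\[
\frac{1+u}{nx+u}\cdot\frac t{1-e^{-t}},
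\]
which increases with $u$. The first law therefore has the larger mean:
\begin{equation}\label{eq:over}
\E[\xi_n-x\mid\xi_n>x]\ge\frac{2f_1(1)}{n\bar F_1(1)}>\frac3{2n}.
\end{equation}
Here $2f_1(1)>0.483$ and $\bar F_1(1)<0.318$.

\emph{Induction.} The case $n=I_1$ is trivial. Assume \eqref{eq:claim} for $n$, fix $y\ge0$, and put
\begin{gather*}
v=\Lambda\big(y+\tfrac3{2(n+1)}\big),\quad
X=\Lambda\big(y+\delta_n-\xi_n+\tfrac3{2n}\big),\\
x_0=\E X,\qquad F=\{\xi_n>y+\delta_n\}.
\end{gather*}
Since $(n-\frac12)^2/(n(n+1))$ increases with $n$, \eqref{eq:var} and \eqref{eq:mean} give
\begin{equation}\label{eq:drift}
x_0-v\ge\frac{2\Lambda\ln M}{n(n+1)}\ge\frac{2\Lambda^2}{(n-\frac12)^2}\ge\Var X.
\end{equation}
As $2\ln M\ge1$, we have $\delta_n\ge\frac1{n+1}+\frac1{n(n+1)}=\frac1n$. So \eqref{eq:over} gives $\E[X;F]\le0$. Now consider
\begin{align*}
q(x)&=\frac{1+2x_0-x+(x-x_0)^2}{(1+x_0)^2}\\
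&=1+\frac{x^2-(1+2x_0)x}{(1+x_0)^2}.
\end{align*}
The second form shows that $\E[q(X);F]\ge\Pr(F)$. On $F^c$ we have $X>0$, and for $x\ge0$,
\[
q(x)-\frac1{1+x}=\frac{x(x-x_0)^2}{(1+x)(1+x_0)^2}\ge0.
\]
Condition on $\xi_n$, which is independent of $Y_n$, and use \eqref{eq:drift}:
\begin{align*}
\Pr(Y_{n+1}>y)&\le\Pr(F)+\E\big[(1+X)^{-1};F^c\big]\\
&\le\E q(X)=\frac1{1+x_0}+\frac{\Var X}{(1+x_0)^2}\\
&\le\frac1{1+x_0}+\frac{x_0-v}{(1+x_0)(1+v)}.
\end{align*}
The last expression equals $1/(1+v)$, which proves \eqref{eq:claim} for $n+1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:exact}]
The case $m=1$ is trivial, so let $N\ge2$. Put
\[
\rho(w)=\bar F_N(r_m^2e^{w/N})/\bar F_N(r_m^2).
\]
By \eqref{eq:rep}, $P_m/\Pr(\zeta_m)=\E\rho(NY)$. We replace $NY$ by $W$ and then $\rho(w)$ by $e^{-\theta w}$.

\emph{Coupling.} The ratio of \eqref{eq:xi} to the density of $\chi_1^2/n$ is proportional to $\sqrt{t/(1-e^{-t})}$, which increases. Its ratio to the density of $\chi_1^2/(n-\frac12)$ is proportional to $\sqrt{t/\sinh(t/2)}$, which decreases. The resulting stochastic orders are Wallace's bounds for Student's distribution \cite{Wallace}. Quantile coupling gives i.i.d.\ $\chi_1^2$ variables $X_j$ with
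\[
\frac{X_j}{N-j}\le\xi_{N-j}\le\frac{X_j}{N-j-\frac12},\qquad1\le j<N.
\]
Define
\[
G_d=\sum_{j=1}^dX_j,\quad\Xi_d=N\sum_{j=1}^d\xi_{N-j},\quad\Delta_d=N\sum_{j=1}^d\delta_{N-j},
\]
and realize $W$ with $G$ in place of $S$. Fix $w\ge0$. The events $\{NY>w\}$ and $\{W>w\}$ are the unions, over the positive values $d=N-N_i$, of
\[
E_d=\{\Xi_d>w+\Delta_d\},\qquad E_d'=\{G_d>w+\beta d\},
\]
respectively. We bound the probability of each symmetric difference. Let $\kappa=\epsilon^2/6$, so that $\kappa\le\varphi(1+\epsilon)\le\varphi(\beta)$.

\emph{Small $d$.} Let $d\le\epsilon N/4$ and $\tau=2d/N\le\epsilon/2$. Since $\Delta_d=-N\ln(1-d/N)+2Rd/(1-d/N)$,
\[
G_d\le\Xi_d\le\frac{G_d}{1-\tau},\qquad\beta d\le\Delta_d\le\frac{\beta d}{1-\tau}.
\]
With $x=w+\beta d$, the two events can differ only if $(1-\tau)x<G_d\le x/(1-\tau)$. Here $(1-\tau)x\ge(1-\frac\epsilon2)(1+2\epsilon)d\ge(1+\epsilon)d$. By \eqref{eq:stirling}, the probability of this range is at most
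\[
2\ln\Big(\frac1{1-\tau}\Big)\sqrt{\frac d{4\pi}}\,e^{-\kappa d}\le\frac{1.6\,d^{3/2}e^{-\kappa d}}N.
\]
The sum of a unimodal function is at most its integral plus its maximum, so $\sum_dd^{3/2}e^{-\kappa d}\le120\epsilon^{-5}$. These terms contribute at most $192/(\epsilon^5N)$.

\emph{Large $d$.} The Chernoff bound gives $\Pr(E_d')\le e^{-d\varphi(\beta)}$. For $E_d$, put $n=N-d$, $x=n/N$ and $y=xe^{-2Rd/n}$. Then $E_d$ implies $y(S_N-S_n)-(1-y)S_n>0$. The Chernoff bound with parameter $(x-y)/(2y(1-y))$, together with $1-y\le\beta(1-x)$, gives
\[
\Pr(E_d)\le\Big(\frac{1-y}{1-x}\Big)^{d/2}\Big(\frac yx\Big)^{n/2}\le e^{-d\varphi(\beta)}.
\]
The terms with $d>\epsilon N/4$ thus contribute at most
\[
\frac8{\epsilon N}\sum_{d\ge1}de^{-\kappa d}\le\frac8{\epsilon N\kappa^2}=\frac{288}{\epsilon^5N}.
\]
The distribution functions of $NY$ and $W$ therefore differ by at most $480/(\epsilon^5N)$. Since $\rho$ decreases from $1$ to $0$,
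\begin{equation}\label{eq:step1}
|\E\rho(NY)-\E\rho(W)|\le480/(\epsilon^5N).
\end{equation}

\emph{Replacing $\rho$.} Let $H(x)=xf_N(x)/\bar F_N(x)$. Then $H(r_m^2)=N\theta$ and $-\ln\rho(w)=\int_0^{w/N}H(r_m^2e^y)\,dy$. Integrating the identity $(2xf_N(x))'=(N-x)f_N(x)$ gives
\begin{equation}\label{eq:H}
2H(x)=\E[S_N\mid S_N>x]-N.
\end{equation}
So $H$ is nondecreasing and $r_m^2\le N(1+2\theta)$. Also $2H(x)-x$ is nonincreasing, because the log-concave density $f_N$ has nonincreasing mean residual life. For $0\le y\le1$ it follows that
\[
0\le H(r_m^2e^y)-N\theta\le\tfrac12r_m^2(e^y-1)\le N(1+2\theta)y.
\]
For $0\le w\le N$, integration gives
\[
0\le e^{-\theta w}-\rho(w)\le e^{-\theta w}\frac{(1+2\theta)w^2}{2N}\le\frac{w^2+w}N.
\]
For $w>N$ the last expression exceeds $1$, so it bounds $|e^{-\theta w}-\rho(w)|$ for all $w\ge0$.

Since $-\ln(1-\epsilon)\le\epsilon\beta$, the sequence $e^{\epsilon(G_d-\beta d)/2}$ is a supermartingale. Hence $\Pr(W>w)\le e^{-\epsilon w/2}$ and $\E[W^2+W]\le8\epsilon^{-2}+2\epsilon^{-1}\le2\epsilon^{-5}$. Combining this with \eqref{eq:step1},
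\[
|P_m/\Pr(\zeta_m)-\Psi|\le500/(\epsilon^5N).
\]
Doob's inequality for the reverse martingale $G_d/d$ gives $\Psi\ge\Pr(W=0)\ge1-1/\beta\ge\epsilon$. Dividing by $\Psi$ proves \eqref{eq:exact}.

\emph{Equal increments.} Let $T_k=S_{kI}-\beta kI$ and $\psi_j=\E\exp(-\theta\max_{0\le k\le j}T_k)$, so that $\Psi=\psi_{m-1}$. Spitzer's identity for walks with i.i.d.\ steps \cite{Spitzer} states that, for $|z|<1$,
\[
\sum_{j\ge0}\psi_jz^j=\exp\sum_{k\ge1}\frac{z^k}k\,\E e^{-\theta T_k^+}.
\]
Direct integration gives $\E e^{-\theta T_k^+}=b_{kI}$. Differentiating in $z$ yields \eqref{eq:spitzer}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:latency}]
(a) Every truncated schedule has length at least $I_1$ and rate at least $R$. Its approximation $\hat P_j$ thus satisfies $|P_j/\hat P_j-1|\le\delta$, where $\delta=500/(\epsilon^6I_1)$. The ratio of the numerators of $\E L$ and $\hat L$ is then within $\delta$ of $1$. The median of $\chi_N^2$ is below $N$, so $P_m,\hat P_m\le1/2$. Hence $(1-\hat P_m)/(1-P_m)$ is at most $2$ and within $\delta$ of $1$. The product of the two ratios is within $3\delta$ of $1$.

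(b) By \eqref{eq:H}, $\theta\to\infty$. Restrict the maximum in $W$ to a fixed horizon, apply \eqref{eq:exact}, and then let the horizon grow. This bounds the limit superior by $\Pr(W_\infty=0)$, where $W_\infty=\sup_{d\ge0}(S_d-\beta d)$. The variable $W_\infty$ has finite mean by the supermartingale bound above. It has the same law as $(W_\infty+X-\beta)^+$ for an independent $X\sim\chi_1^2$. Equating the means gives
\[
2R=\E(\beta-X-W_\infty)^+\ge\Pr(W_\infty=0)\,\E(1-X)^+.
\]
The claim follows from $\E(1-X)^+=2f_1(1)>0.483$.
\end{IEEEproof}

\end{document}
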